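# A note on inexact accelerated forward-backward methods: a short proof through an effective gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Lyapunov inequality of Barré, Taylor and Bach for an accelerated forward-backward method with absolute errors, two kinds of relative errors, and a possibly strongly convex objective. All parameter ranges and constants are preserved. The proof shows that an inexact step obeys Nesterov's gradient mapping inequality for a suitable vector and step size. Written in terms of these two quantities, the updates are those of the usual accelerated gradient method.

The same argument proves their theorem on the accelerated hybrid proximal extragradient method, with only the step size changed.

## 1 Introduction

This note concerns the problem
$$
\min_{x\in\mathbb R^d}\ \{F(x)\equiv f(x)+g(x)\},\tag{1}
$$
in which $f$ is convex with an $L$-Lipschitz gradient, and $g$ is closed, proper and $\mu$-strongly convex for some $\mu\ge0$. Barré, Taylor and Bach [3] designed an accelerated method for (1) that needs the proximal operator of $g$ only approximately. Their main result, [3, Theorem 6], is a one-step Lyapunov inequality from which all their rates for this method follow. We prove that inequality by an elementary argument in which every computation is written out.

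**Relation to previous works.** Accelerated forward-backward methods with absolute errors were studied in [11, 13]. Relative errors of the kind used here come from the hybrid proximal extragradient method [12] and its accelerated version, A-HPE [8].

The proof in [3] was extracted from a performance estimation problem. It introduces an auxiliary point and sums seven weighted inequalities. It then rewrites the sum through a quadratic identity in eight vectors, whose coefficients are rational functions of six parameters. Checking this identity is left to the reader or to symbolic notebooks. We know of no other proof of the full statement.

Related statements have other proofs. The closest is that of Alves [1], who analyzes a strongly convex A-HPE method with a single relative tolerance, using aggregated quadratic lower models and three preparatory lemmas. Burns and Liang [5] use a variant of that method and rely on the same analysis. Jin and Sra [7] give a potential function proof for A-HPE that keeps the auxiliary point of [3] and involves $1/\mu$. A simplified A-HPE method is treated in [6, Theorem 5.7]. None of these A-HPE analyses includes the three error terms of [3] together. Automated simplification of performance estimation proofs is studied, for other methods, in [4].

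Several of our ingredients are known.

- Our target, inequality (G) below, has the form of Nesterov's gradient mapping inequality [9, Section 2.2].
- Deducing a Lyapunov inequality from such a bound is classical (see [2, 9]). The averaging device we use for it appears, for example, in [10].
- Reading the error criterion through approximate subgradients goes back to [8, 12]. Versions with a quadratic term appear in [1, 5].
- For the criterion of [1], a counterpart of (G) occurs in proximal form inside the proof of [1, Lemma 2.3(d)].
- Our change of variables is the inverse of the one by which [7, Section 4.1] exhibits Nesterov's method as an instance of A-HPE.

**Paper organization and contribution.** Our contribution is a reduction in the opposite direction: both inexact methods of [3] reduce to Nesterov's scheme, with no loss in the constants. This splits the proof into two independent steps. The first removes the relative errors and does not involve the momentum. The second treats the momentum and does not involve the relative errors.

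Section 2 sets up the error criterion. Section 3 states and proves the main theorem. Section 4 treats the A-HPE method of [3], and Section 5 concludes. The proofs use no result from the works cited above.

**Notations.** We write $f'$ for the gradient of $f$, and $h^*(p)=\sup_u\{\langle p,u\rangle-h(u)\}$ for the conjugate of $h$. Strong convexity of $g$ means that $g_\mu=g-\frac\mu2\|\cdot\|^2$ is convex. The assumptions following (1) hold throughout, and $0\cdot\infty=0$.

## 2 Background results

### 2.1 Two elementary inequalities

For $p,q\in\mathbb R^d$ and $M>0$, Young's inequality reads $\langle p,q\rangle-\frac1{2M}\|p\|^2\le\frac M2\|q\|^2$. We also use convexity of the squared norm, in the form
$$
\|\theta p+\omega q\|^2\le(\theta+\omega)\big(\theta\|p\|^2+\omega\|q\|^2\big)\qquad(\theta,\omega\ge0).\tag{2}
$$
The two sides of (2) differ by $\theta\omega\|p-q\|^2$.

### 2.2 Approximate proximal points

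Let $h$ be closed, proper and convex, and let $t>0$. The primal-dual gap of the problem $\min_x\{th(x)+\frac12\|x-w\|^2\}$ at a pair $(x,p)$ is
$$
\mathrm{PD}_{th}(x,p;w)=th(x)+\tfrac12\|x-w\|^2+th^*(p)+\tfrac12\|w-tp\|^2-\tfrac12\|w\|^2 .
$$
The criterion of [3] bounds this gap after the quadratic part of $g$ has been removed.

**Definition 1.** Let $\lambda>0$ and $\varepsilon\ge0$. We call $(x,v)$ an *$\varepsilon$-proximal pair for $\lambda g$ at $w$* if
$$
\mathrm{PD}_{\frac{\lambda}{1+\lambda\mu}g_\mu}\Big(x,\ v-\mu x;\ \tfrac{w}{1+\lambda\mu}\Big)\le\varepsilon .
$$

We need only the following consequence.

**Lemma 2.** *If $(x,v)$ is an $\varepsilon$-proximal pair for $\lambda g$ at $w$, then $g(x)$ is finite and there is $\delta\ge0$ such that*
$$
g(x)+\langle v,u-x\rangle+\tfrac\mu2\|u-x\|^2\le g(u)+\delta\qquad\text{for all }u\in\mathbb R^d,\tag{3}
$$
$$
\|x-w+\lambda v\|^2+2\lambda\delta\le2(1+\lambda\mu)^2\varepsilon.\tag{4}
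$$

*Proof.* Expanding the squares shows that
$$
\mathrm{PD}_{th}(x,p;w)=\tfrac12\|x-w+tp\|^2+t\big(h(x)+h^*(p)-\langle p,x\rangle\big).
$$
Take $p=v-\mu x$ and $\delta=g_\mu(x)+g_\mu^*(p)-\langle p,x\rangle\ge0$. Multiplied by $2(1+\lambda\mu)^2$, the criterion becomes
$$
\|x-w+\lambda v\|^2+2\lambda(1+\lambda\mu)\delta\le2(1+\lambda\mu)^2\varepsilon .
$$
So $\delta$ and $g(x)$ are finite, and (4) holds. The definition of $g_\mu^*$ gives $g_\mu(x)+\langle p,u-x\rangle\le g_\mu(u)+\delta$. Adding $\frac\mu2\|u\|^2$ to both sides yields (3). ∎

## 3 The inexact accelerated forward-backward method

We now recall [3, Algorithm 3.1]. Its relative tolerances are $\sigma_k$ and $\zeta_k$, and its absolute tolerance is $\xi_k$. A step size $\lambda_k$ is accepted when
$$
f(y_k)\ge f(x_{k+1})+\langle f'(x_{k+1}),y_k-x_{k+1}\rangle+\tfrac{\lambda_k}{2(1-\sigma_k^2)}\|f'(y_k)-f'(x_{k+1})\|^2.\tag{Smooth}
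$$

### 3.1 Algorithm

**Algorithm 1.** Choose $x_0\in\mathbb R^d$, $\lambda_0>0$, tolerances $\sigma_k,\zeta_k\in[0,1)$ and $\xi_k\ge0$, and backtracking factors $0<\alpha<1\le\beta$. Set $z_0=x_0$ and $A_0=0$. Iteration $k\ge0$ has three stages.

*(i) Extrapolation.* With $\eta_k=(1-\zeta_k^2)\lambda_k$, set
$$
a_k=\frac{\eta_k(1+2\mu A_k)+\sqrt{\eta_k^2+4\eta_kA_k(1+\eta_k\mu)(1+\mu A_k)}}2,\qquad A_{k+1}=A_k+a_k,\tag{5}
$$
$$
y_k=x_k+\frac{a_k(1+\mu A_k)}{A_{k+1}+\mu A_k(2A_{k+1}-A_k)}\,(z_k-x_k).\tag{6}
$$

*(ii) Inexact step.* Find an $\varepsilon_k$-proximal pair $(x_{k+1},v_{k+1})$ for $\lambda_kg$ at $y_k-\lambda_kf'(y_k)$, where
$$
\varepsilon_k=\frac{\sigma_k^2\|x_{k+1}-y_k\|^2+\zeta_k^2\lambda_k^2\|v_{k+1}+f'(y_k)\|^2+\lambda_k\xi_k}{2(1+\lambda_k\mu)^2}.
$$
If (Smooth) fails, replace $\lambda_k$ by $\alpha\lambda_k$ and return to (i).

*(iii) Update.* Set $\lambda_{k+1}=\beta\lambda_k$ and
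$$
z_{k+1}=z_k+\frac{a_k}{1+\mu A_{k+1}}\Big(\mu(x_{k+1}-z_k)-v_{k+1}-f'(y_k)\Big).\tag{7}
$$

The main theorem is [3, Theorem 6]. We allow any comparison point $x_\star$, since optimality plays no role in the proof.

**Theorem 3.** *Let $x_k,z_k\in\mathbb R^d$, $A_k\ge0$, $\sigma_k,\zeta_k\in[0,1)$ and $\xi_k\ge0$. Perform one iteration of Algorithm 1 with a step size $\lambda_k>0$ for which (Smooth) holds. Then for every $x_\star\in\operatorname{dom}g$, and in particular for every minimizer of $F$,*
$$
\begin{aligned}
&A_{k+1}\big(F(x_{k+1})-F(x_\star)\big)+\tfrac{1+\mu A_{k+1}}2\|z_{k+1}-x_\star\|^2\\
&\qquad\le A_k\big(F(x_k)-F(x_\star)\big)+\tfrac{1+\mu A_k}2\|z_k-x_\star\|^2+\tfrac{A_{k+1}}2\xi_k .
\end{aligned}
$$

The proof is in Section 3.2. We first record the resulting guarantee, which is [3, Corollary 7].

**Corollary 4.** *If $x_\star$ minimizes $F$, then after $N\ge1$ iterations of Algorithm 1,*
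$$
F(x_N)-F(x_\star)\le\frac1{2A_N}\Big(\|x_0-x_\star\|^2+\sum_{k=0}^{N-1}A_{k+1}\xi_k\Big).
$$

*Proof.* Sum the inequality of Theorem 3 over $k=0,\dots,N-1$, use $A_0=0$ and $z_0=x_0$, and discard the term in $\|z_N-x_\star\|^2$. ∎

### 3.2 Proof of Theorem 3

We drop the index $k$ from $\lambda,\sigma,\zeta,\xi,\eta,a$ and $y$. Put $r=x_{k+1}-y$ and $s=v_{k+1}+f'(y)$. Define the *effective gradient* $G$ and the *effective step size* $\tau$ by
$$
G=s-\mu r,\qquad \frac1\tau=\frac1\eta+\mu .
$$
The proof passes through a single inequality:
$$
F(x_{k+1})+\langle G,u-y\rangle+\tfrac\tau2\|G\|^2+\tfrac\mu2\|u-y\|^2\le F(u)+\tfrac\xi2\qquad\text{for all }u\in\mathbb R^d.\tag{G}
$$

**Step 1: the inexact step satisfies (G).** Let $M=(1-\sigma^2)/\lambda$. By (Smooth) and Young's inequality,
$$
f(x_{k+1})-f(y)-\langle f'(y),r\rangle\le\langle f'(x_{k+1})-f'(y),r\rangle-\tfrac1{2M}\|f'(x_{k+1})-f'(y)\|^2\le\tfrac M2\|r\|^2 .
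$$
Apply Lemma 2 at $w=y-\lambda f'(y)$. Adding (3) and the convexity inequality $f(y)+\langle f'(y),u-y\rangle\le f(u)$ to the bound above gives
$$
F(x_{k+1})+\langle s,u-x_{k+1}\rangle+\tfrac\mu2\|u-x_{k+1}\|^2\le F(u)+\delta+\tfrac M2\|r\|^2.\tag{8}
$$
Inequality (4) reads $\|r+\lambda s\|^2+2\lambda\delta\le\sigma^2\|r\|^2+\zeta^2\lambda^2\|s\|^2+\lambda\xi$. Expanding the square and dividing by $2\lambda$, we get
$$
\delta+\tfrac M2\|r\|^2+\langle s,r\rangle+\tfrac\eta2\|s\|^2\le\tfrac\xi2.\tag{9}
$$
Add (8) and (9), and write $u-x_{k+1}=(u-y)-r$:
$$
F(x_{k+1})+\langle G,u-y\rangle+\tfrac12\big(\eta\|s\|^2+\mu\|r\|^2\big)+\tfrac\mu2\|u-y\|^2\le F(u)+\tfrac\xi2 .
$$
Since $G=\frac1\eta(\eta s)+\mu(-r)$, inequality (2) gives $\tau\|G\|^2\le\eta\|s\|^2+\mu\|r\|^2$. This proves (G).

**Step 2: (G) implies the theorem.** Let $\gamma_k=1+\mu A_k$, so that $\gamma_{k+1}=\gamma_k+\mu a$. Define the average
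$$
\bar z=\frac{\gamma_kz_k+\mu a\,y}{\gamma_{k+1}} .
$$
The updates (5), (6) and (7) then take the familiar form
$$
\tau A_{k+1}=\frac{a^2}{\gamma_{k+1}},\qquad A_{k+1}y=A_kx_k+a\bar z,\qquad z_{k+1}=\bar z-\frac a{\gamma_{k+1}}G.\tag{10}
$$
We check these in turn.

- By (5), $a$ solves $a^2=\eta(1+2\mu A_k)a+\eta A_k\gamma_k$; the discriminant matches because $(1+2\mu A_k)^2=1+4\mu A_k\gamma_k$. Adding $\eta\mu a^2$ to both sides gives $(1+\eta\mu)a^2=\eta A_{k+1}\gamma_{k+1}$.
- The denominator in (6) equals $A_k\gamma_{k+1}+a\gamma_k$. Hence $A_k\gamma_{k+1}(y-x_k)=a\gamma_k(z_k-y)=a\gamma_{k+1}(\bar z-y)$.
- By (7), $\gamma_{k+1}z_{k+1}=\gamma_kz_k+a(\mu x_{k+1}-s)=\gamma_kz_k+a(\mu y-G)$.

Now add $A_k$ times (G) at $u=x_k$ to $a$ times (G) at $u=x_\star$, and discard the nonnegative term in $\|x_k-y\|^2$. The first two relations in (10) give
$$
A_{k+1}F(x_{k+1})+\Big[a\langle G,x_\star-\bar z\rangle+\tfrac{a^2}{2\gamma_{k+1}}\|G\|^2\Big]+\tfrac{\mu a}2\|y-x_\star\|^2\le A_kF(x_k)+aF(x_\star)+\tfrac{A_{k+1}}2\xi .
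$$
By the third relation, the bracket equals $\frac{\gamma_{k+1}}2\big(\|z_{k+1}-x_\star\|^2-\|\bar z-x_\star\|^2\big)$. By (2),
$$
\gamma_{k+1}\|\bar z-x_\star\|^2\le\gamma_k\|z_k-x_\star\|^2+\mu a\|y-x_\star\|^2 .
$$
Substituting these two facts and subtracting $A_{k+1}F(x_\star)$ proves the theorem. ∎

**Remark 5 (A weaker line search).** Condition (Smooth) enters only through its consequence $f(x_{k+1})\le f(y)+\langle f'(y),r\rangle+\frac M2\|r\|^2$. Theorem 3 therefore also holds with this weaker acceptance test, which does not require $f'(x_{k+1})$.

**Remark 6 (No auxiliary point).** The proof in [3] starts from a point attaining the supremum that defines $g_\mu^*(v_{k+1}-\mu x_{k+1})$. A finite gap does not guarantee that such a point exists: take $g(x)=e^x$, $\mu=0$ and $v_{k+1}=0$. Lemma 2 does not require attainment, so the proof above covers this case too.

## 4 The accelerated hybrid proximal extragradient method

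For $f=0$, the method of [3, Section 5] allows a faster growth of $A_k$. It is analyzed there through two further identities, one for $\sigma_k>0$ and one for $\sigma_k=0$. Step 2 above uses only (G) and the updates (5)–(7), for an arbitrary $\eta_k>0$. It is therefore enough to prove (G) again.

### 4.1 Algorithm

**Algorithm 2.** Let $f=0$. Choose $x_0\in\mathbb R^d$, step sizes $\lambda_k>0$ and tolerances $\sigma_k\in[0,1]$. Set $z_0=x_0$ and $A_0=0$. At iteration $k\ge0$, compute $A_{k+1}$ and $y_k$ from (5) and (6) with
$$
\eta_k=\lambda_k\,\frac{2(1-\sigma_k)+\lambda_k\mu}{1-\sigma_k^2+\lambda_k\mu\sigma_k}.\tag{11}
$$
Find an $\varepsilon_k$-proximal pair $(x_{k+1},v_{k+1})$ for $\lambda_kg$ at $y_k$, where
$$
\varepsilon_k=\frac{\sigma_k^2\|x_{k+1}-y_k\|^2}{2(1+\lambda_k\mu)^2},
$$
and compute $z_{k+1}$ from (7). If $\sigma_k=1$ and $\mu=0$, then (11) is understood as its limit $\eta_k=\lambda_k$.

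This is [3, Algorithm 5.1]. To recover the formula for $A_{k+1}$ given there, factor $\eta_k$ out of (5) and use
$$
\frac1{\eta_k}+\mu=\frac{(1+\lambda_k\mu)^2-\sigma_k(\sigma_k+\lambda_k\mu)}{\lambda_k\big(2(1-\sigma_k)+\lambda_k\mu\big)} .
$$

**Theorem 7.** *Let $x_k,z_k\in\mathbb R^d$, $A_k\ge0$, $\lambda_k>0$ and $\sigma_k\in[0,1]$. After one iteration of Algorithm 2, every $x_\star\in\operatorname{dom}g$ satisfies*
$$
A_{k+1}\big(g(x_{k+1})-g(x_\star)\big)+\tfrac{1+\mu A_{k+1}}2\|z_{k+1}-x_\star\|^2\le A_k\big(g(x_k)-g(x_\star)\big)+\tfrac{1+\mu A_k}2\|z_k-x_\star\|^2 .
$$

Summing as in Corollary 4 gives $g(x_N)-g(x_\star)\le\|x_0-x_\star\|^2/(2A_N)$.

### 4.2 Proof of Theorem 7

Keep the notation $r,s,G,\tau$ of Section 3.2, where now $s=v_{k+1}$. By Step 2, it suffices to prove (G) with $\xi=0$. Apply Lemma 2 at $w=y$. Inequality (3) can be written as
$$
g(x_{k+1})+\langle G,u-y\rangle+R+\tfrac\mu2\|u-y\|^2\le g(u),\qquad R=\tfrac\mu2\|r\|^2-\langle s,r\rangle-\delta .
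$$
So we must show that $2R\ge\tau\|G\|^2$.

Inequality (4) reads $\|r+\lambda s\|^2+2\lambda\delta\le\sigma^2\|r\|^2$. Hence $r+\lambda s=\sigma e$ for some $e$ with $\|e\|\le\|r\|$ (take $e=0$ if $\sigma=0$), and
$$
2\lambda\delta\le\sigma^2\big(\|r\|^2-\|e\|^2\big)\le\sigma\big(\|r\|^2-\|e\|^2\big).
$$
Put $b=1-\sigma+\lambda\mu$ and $c=2(1-\sigma)+\lambda\mu$. Substituting $\lambda s=\sigma e-r$ gives
$$
2\lambda R\ge\sigma\|e-r\|^2+c\|r\|^2,\qquad \lambda G=\sigma(e-r)-b\,r.\tag{12}
$$
If $\sigma=1$ and $\mu=0$, then $b=c=0$ and $\tau=\lambda$, so (12) is the desired bound. Otherwise $b,c>0$, and (11) gives
$$
\frac\lambda\tau=\frac\lambda\eta+\lambda\mu=\sigma+\frac{(1-\sigma)^2}c+\lambda\mu=\sigma+\frac{b^2}c .
$$
Apply (2) with weights $\sigma$ and $b^2/c$ to the vectors $e-r$ and $-(c/b)r$. Together with (12), this yields $\lambda^2\|G\|^2\le\frac\lambda\tau\cdot2\lambda R$, as required. ∎

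## 5 Conclusion

Both Lyapunov inequalities of [3] follow from one observation: the vector $v_{k+1}+f'(y_k)-\mu(x_{k+1}-y_k)$ behaves like a gradient of $F$ at $y_k$, in the sense of (G). Relative errors affect only the step size in that inequality, and the absolute error contributes the additive term $\xi_k/2$. The rest is the standard argument for Nesterov's method, which also explains the coefficients in (5)–(7).
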